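# Optimal Bounds for Local Binary Embeddings of Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encode the points of a subset $K$ of the unit sphere by $\mathrm{sgn}(Ax)$, where $A$ is a Gaussian matrix with $m$ rows. Oymak and Recht asked how large $m$ must be for far points to receive far codes, and for near points to receive near codes. We answer both questions for every set $K$, up to absolute constants. The two answers are different multiscale combinations of metric entropy and local Gaussian width. For connected sets, when both questions are posed at scale $\delta$, they reduce to $m\asymp\delta^{-1}\log N(K,\delta)+\delta^{-3}\omega_\delta^2(K)$. Below the first threshold two far points have identical codes, so the result also determines the uniform error of Gaussian one-bit compressed sensing for every signal set. The lower bounds require no convexity or regularity. The main new tool is a second moment argument in which candidate points are selected by optimal transport from the Gaussian measure.

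## 1 Introduction

A binary embedding replaces a unit vector $x\in\mathbb R^n$ by the string $\mathrm{sgn}(Ax)\in\{-1,1\}^m$. Throughout, $A$ has independent standard normal entries, and $d_A(x,y)$ is the number of positions at which the codes of $x$ and $y$ differ. A row separates $x$ from $y$ with probability equal to their angle divided by $\pi$. This number lies between $|x-y|/\pi$ and $|x-y|/2$.

Hashing and one-bit compressed sensing need only the distinction between near and far to survive the encoding. Oymak and Recht [17] accordingly posed two questions about a set $K\subset\mathcal S^{n-1}$.

- **(Q1)** For which $m$ do all $x,y\in K$ with $|x-y|\ge\delta$ satisfy $d_A(x,y)\gtrsim\delta m$?
- **(Q2)** For which $m$ do all $x,y\in K$ with $|x-y|\le\varepsilon$ satisfy $d_A(x,y)\le\delta m$?

In [17], (Q2) is asked for $\varepsilon$ of order $\delta$. We allow any $\varepsilon\le c\delta$.

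**Sufficient conditions:** Building on Plan and Vershynin [18], Oymak and Recht obtained both properties when
$$m\gtrsim\delta^{-1}\log N(K,\varepsilon)+\delta^{-3}\omega_\varepsilon^2(K),\qquad \varepsilon=c\delta/\sqrt{\log(1/\delta)}.\tag{1.1}$$
The entropy and local width in this bound are defined in Section 2. Versions for sub-Gaussian rows and other quantizers are due to Dirksen and Mendelson [8] and to Chen and Yuan [6], who use them as a benchmark for recovery algorithms.

**Necessary conditions:** The converses we know concern special sets. Counting cells gives a lower bound when $K$ contains the sphere of a subspace [12]. Dirksen, Mendelson and Stollenwerk [9] used the Dvoretzky–Milman theorem to find near points with far codes in a convex body cut by shifted hyperplanes. Dirksen and Strachan [10] transferred that construction to a particular subset of the sphere. Chen, Mazumdar and Yuan [5] found far points with equal codes among approximately sparse vectors, matching (1.1) up to logarithms. Each argument works inside a convex piece of the set, and a general set has no such piece.

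**This work:** We give matching upper and lower bounds for (Q1) and (Q2) on every set. The upper bounds refine the argument of [17]. The lower bounds are the main contribution. They show that (1.1), with $\varepsilon$ replaced by $\delta$, is optimal for every connected set. For general sets neither threshold controls the other, and (1.1) can be too large by an unbounded factor.

**Method:** For (Q2) we start from the potential-theoretic proof of Marstrand's projection theorem [14], which computes a second moment under a Frostman measure. That computation sees distances but not Gaussian width, so it misses the term $\delta^{-3}\omega^2$. We instead sample the Frostman measure by applying its optimal transport map [4] to a Gaussian vector correlated with the rows of $A$. Optimality of the map makes the width visible at all scales simultaneously. The study of Gaussian suprema through couplings goes back to Fernique [11]. For (Q1) we expose the rows one at a time, as in Talagrand's analysis of the perceptron [19], and bound the entropy or squared width that a single row can destroy.

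## 2 Main results on local embedding

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball and $\gamma$ for the standard Gaussian measure, and we set $\mathrm{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

For a bounded set $T$, let $N(T,r)$ be the largest size of a subset whose mutual distances exceed $r$. Such a subset is an $r$-net of $T$. The width and the local width are
$$\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle,\qquad \omega_r(T)=\omega\big((T-T)\cap B(0,r)\big),\qquad g\sim\gamma .$$
Both answers are built from
$$H(T,r)=\log\big(eN(T,r)\big)+\frac{\omega_r^2(T)}{r^2},\qquad H(\emptyset,r)=0 .$$

**Definition 2.1 (Far complexity).** Let $K^r$ be the set of $x\in K$ for which some $y\in K$ has $r\le|x-y|\le2r$. Set
$$\Phi(K,\delta)=\sup_{r\ge\delta}\frac{H(K^r,r)}{r}.$$

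**Theorem 2.2.** There are absolute constants $C_1,c_1,c_2>0$ such that, for every $K\subset\mathcal S^{n-1}$ and $\delta>0$, each statement below holds with probability at least $1-0.01e^{-c_2\delta m}$.

- If $m\ge C_1\Phi(K,\delta)$, then $d_A(x,y)\ge m|x-y|/40$ for all $x,y\in K$ with $|x-y|\ge\delta$.
- If $m\le c_1\Phi(K,2\delta)$, then some $x,y\in K$ with $|x-y|\ge\delta$ have $\mathrm{sgn}(Ax)=\mathrm{sgn}(Ay)$.

The second question depends on the scales below $\delta$, and different parts of $K$ may be treated at different scales.

**Definition 2.3 (Near complexity).** Let $0<\varepsilon\le\delta$ and $r_j=2^{-j}\delta$. For $x\in K$ put
$$\ell(x)=\sup\{|x-y|:\ y\in K,\ |x-y|\le\varepsilon\},$$
and let $K^+=\{x\in K:\ell(x)>0\}$. A sequence of sets $(T_j)_{j\ge0}$ with union $K^+$ is *admissible* if $\ell\le r_j$ on $T_j$ for every $j$. Set
$$\Gamma(K,\varepsilon,\delta)=1+\inf_{(T_j)\text{ admissible}}\ \sup_{j\ge0}\frac{H(T_j,r_j)}{j+1}.$$

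**Theorem 2.4.** There are absolute constants $C_1,c_0,c_1,c_2>0$ such that the following hold for every $K\subset\mathcal S^{n-1}$, every $\delta\le c_0$ and every $0<\varepsilon\le c_0\delta$. Write $\Gamma=\Gamma(K,\varepsilon,\delta)$.

- If $m\ge C_1\Gamma/\delta$, then with probability at least $1-e^{-c_2\delta m}$, all $x,y\in K$ with $|x-y|\le\varepsilon$ have $d_A(x,y)\le\delta m$.
- If $1/\delta\le m\le c_1\Gamma/\delta$, then with probability at least $1-e^{-\delta m}$, some $x,y\in K$ with $|x-y|\le\varepsilon$ have $d_A(x,y)>\delta m$.

For connected sets the two thresholds coincide.

**Corollary 2.5.** If $K$ is connected and $\delta<\mathrm{diam}(K)/4$, then
$$\Phi(K,\delta)\asymp\Phi(K,2\delta)\asymp\frac{\Gamma(K,c_0\delta,\delta)}{\delta}\asymp\frac{\log (eN(K,\delta))}{\delta}+\frac{\omega_\delta^2(K)}{\delta^3}.$$

**Implications for one-bit compressed sensing:** If $m\ge C_1\Phi(K,\delta)$, any decoder that returns a point of $K$ consistent with the observed signs has error at most $\delta$ on all of $K$. If $m\le c_1\Phi(K,2\delta)$, every decoder has error at least $\delta/2$ on some point of $K$. Both statements hold with the probability in Theorem 2.2.

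**Implications for specific sets:** The following are verified in Appendix A.

- *Subspaces.* For the sphere of a subspace of dimension $d\ge3$, the threshold for (Q1) is of order $d\delta^{-1}\log(1/\delta)$. The threshold for (Q2) is of order
$$\frac d\delta\cdot\frac{\log(1/\varepsilon)}{\log(\delta/\varepsilon)}.$$
- *Pairs.* Let $K$ consist of $N\ge2$ pairs of points lying in mutually orthogonal planes, each pair at distance $t\le1/4$. If $t\ge2\delta$, the threshold for (Q1) is of order $t^{-1}\log N$ and (Q2) is vacuous. If $t\le\varepsilon$, the thresholds are of order $\log N$ and $\delta^{-1}\big(1+\log N/\log(\delta/t)\big)$ respectively.

Section 3 proves the first statements of both theorems. Section 4 completes the proof of Theorem 2.4, and Section 5 completes that of Theorem 2.2.

## 3 Proofs of the upper bounds

### 3.1 Preliminary results

We use the following known facts.

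**(F1)** If $f$ is $L$-Lipschitz and $g\sim\gamma$, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2L^2/2}$ for all real $\lambda$ [3]. Consequently, for $U_1,\dots,U_N$ in a common ball of radius $R$,
$$\omega\Big(\bigcup U_i\Big)\le\max_i\omega(U_i)+R\sqrt{2\log N}.$$

**(F2)** Sudakov's inequality: $r\sqrt{\log N(T,r)}\le C\omega(T)$ [3].

**(F3)** The Sudakov–Fernique inequality: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum [1].

**(F4)** Let $F$ be a sum of independent $[0,1]$-valued variables, or the maximum over finitely many sets of the number of independent sample points in the set. Then $\mathbb Ee^{\lambda F}\le\exp((e^\lambda-1)\mathbb EF)$ for all real $\lambda$. This is the inequality for self-bounding functions [3]. In particular $\mathbb P(F\ge k)\le(e\,\mathbb EF/k)^k$.

**(F5)** Hypercontractivity [16]: if $z,z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
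$$\mathbb P(z\in E,\ z'\in E')\le(\gamma(E)\gamma(E'))^{1/(1+|\rho|)}.$$

**(F6)** Duality of entropy [2]: let $\mathcal N(P,Q)$ be the number of translates of $Q$ needed to cover $P$, and let $B$ be the unit ball. There is an absolute $C_0\ge1$ such that $\mathcal N(Q,C_0\eta B)\le\mathcal N(B,\eta Q^\circ)^{C_0}$ for all symmetric convex bodies $Q$ and all $\eta>0$.

The function $H(T,r)$ is monotone in $T$. It is also stable under unions and changes of scale.

**Lemma 3.1.** Let $W(T,r)=\sup_{z\in T}\omega(T\cap B(z,r))$, so that $W(T,r)\le\omega_r(T)$. For $L\ge1$:

- (a) $H(T,r)\le C\big[\log(eN(T,r))+W(T,r)^2/r^2\big]$.
- (b) $H(T,Lr)\le CH(T,r)$ and $H(T,r)\le CL^2H(T,Lr)$.
- (c) $H(T\cup T',r)\le C[H(T,r)+H(T',r)]$.

**Proof.** Suppose a set $S$ is covered by $N$ sets $U_i$ of diameter at most $2r$ and width at most $W$, and let $R\ge r$. Any $U_i-U_j$ that meets $B(0,R)$ lies in $B(0,5R)$. By (F1), $\omega_R(S)\le2W+10R\sqrt{\log N}$. Applied to the covers given by $r$-nets, this proves (a), (c) and the first part of (b). For the second part, $\omega_r\le\omega_{Lr}$, and (F2) gives
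$$\log N(T,r)\le\log N(T,Lr)+CW(T,Lr)^2/r^2.\qquad\blacksquare$$

The next lemma controls the codes inside one cap.

**Lemma 3.2.** Let $z\in\mathcal S^{n-1}$ and $U\subset\mathcal S^{n-1}\cap B(z,r)$ with $r\le1$. Let $s\ge r$ and $k>0$. With probability at least $1-(20sm/k)^k-e^{-ks^2/r^2}$,
$$\sup_{x\in U}d_A(x,z)\le18k+4\omega^2(U)/s^2 .$$

**Proof.** Write $x=\alpha z+u$ with $u\perp z$. Then $\alpha\ge1/2$ and $|u|\le r$, and the set of these $u$ has width at most $\omega(U)$. The vector $\xi=Az$ is independent of the vectors $Au$.

Put $Y=\sum_i\exp(-\xi_i^2/(64s^2))$. Since $\mathbb EY\le6sm$, (F4) gives $Y\le k$ except with probability $(20sm/k)^k$. Condition on such a $\xi$ and define
$$f(v)=\Big(\sum_i(|v_i|-|\xi_i|/4)_+^2\Big)^{1/2}=\sup_{|p|\le1}\Big(\langle p,v\rangle-\tfrac14\sum_i|p_i\xi_i|\Big).$$
If row $i$ separates $x$ from $z$, then $|(Au)_i|\ge|\xi_i|/2$. So either $|\xi_i|\le4s$, or the $i$th term of $f(Au)^2$ exceeds $s^2$. Hence
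$$d_A(x,z)\le2Y+f(Au)^2/s^2.$$

We have $\|pu^T-p'u'^T\|_F^2\le2s^2|p-p'|^2+2|u-u'|^2$. For a standard Gaussian vector $h\in\mathbb R^m$, (F3) therefore gives
$$\mathbb E\sup_uf(Au)\le\mathbb Ef(\sqrt2\,sh)+\sqrt2\,\omega(U)\le s\sqrt{2Y}+\sqrt2\,\omega(U).$$
The last step uses $\mathbb E(|h_1|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. The supremum is $r$-Lipschitz in $A$, so it exceeds its mean by $s\sqrt{2k}$ with probability at most $e^{-ks^2/r^2}$. Outside this event, $f(Au)^2\le16ks^2+4\omega^2(U)$ for all $u$. ∎

### 3.2 Proof of Theorem 2.2: first statement

Fix $r=2^i\delta$, $i\ge0$, such that $T=K^r$ is nonempty, and put $\eta=10^{-6}$. If $C_1$ is large, Lemma 3.1(b) gives $H(T,\eta r)\le\eta rm$. Take an $\eta r$-net of $T$ with at most $e^{\eta rm}$ points.

Apply Lemma 3.2 around each net point, with radius and $s$ both equal to $\eta r$, and with $k=60\eta rm$. Except with probability $2e^{-59\eta rm}$, every point of $T$ is within $d_A$-distance $rm/100$ of its net point. By Chernoff's bound, all pairs of net points at distance at least $r/2$ have $d_A\ge rm/(4\pi)$, except with probability $e^{2\eta rm-rm/(16\pi)}$.

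If $x,y\in K$ and $r\le|x-y|\le2r$, then both points lie in $T$. On the two events above,
$$d_A(x,y)\ge\frac{rm}{4\pi}-\frac{rm}{50}\ge\frac{m|x-y|}{40}.$$
The failure probability at scale $r$ is at most $3e^{-crm}$. Every nonempty scale has $rm\ge\max(C_1,\delta m)$, so these probabilities sum to at most $0.01e^{-c_2\delta m}$. ∎

### 3.3 Proof of Theorem 2.4: first statement

We first note that
$$\Gamma(K,\varepsilon,\delta)\le C\,\Gamma(K,\varepsilon,2\delta)\qquad\text{for }\varepsilon\le\delta.\tag{3.1}$$
Indeed, if $(T_j')$ is admissible for $2\delta$, then $T_0=T_0'\cup T_1'$ and $T_j=T'_{j+1}$ for $j\ge1$ is admissible for $\delta$, and Lemma 3.1 applies.

We will show that $\delta m\ge\Gamma(K,\varepsilon,\delta)$ implies $d_A\le C\delta m$ on all $\varepsilon$-close pairs, with probability at least $1-e^{-\delta m}$. The statement then follows from (3.1), on replacing $\delta$ by $2^{-a}\delta$ for a large absolute integer $a$.

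Choose an admissible sequence with $H(T_j,r_j)\le(j+1)\delta m$. Cover $T_j$ by at most $e^{(j+1)\delta m}$ *pieces of level $j$*, of the form $T_j\cap B(z,r_j)$ with $z\in T_j$. Apply Lemma 3.2 to each piece with $s=r_j\sqrt{j+1}$ and $k=200\delta m$. The piece has $d_A$-diameter at most $C\delta m$, except with probability $2e^{-k(j+1)/3}$.

Whenever two pieces, of levels $i\le j$, are joined by an $\varepsilon$-close pair, fix one such pair. Its length is at most $r_j$ by admissibility. By (F4) it has $d_A\le k$, except with probability $(er_jm/k)^k\le e^{-k(j+1)/3}$.

For each $j$ there are at most $e^{3(j+1)\delta m}$ fixed pairs. The total failure probability is thus at most $\sum_j3e^{-60(j+1)\delta m}\le e^{-\delta m}$. The triangle inequality for $d_A$ now bounds every $\varepsilon$-close pair. ∎

## 4 Near points with distant codes

The second statement of Theorem 2.4 rests on the following estimate.

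**Proposition 4.1.** Let $\varepsilon\le\delta\le1/16$ and $1\le\delta m\le c\,\Gamma(K,\varepsilon,\delta)$. There is a finite family of $\varepsilon$-close pairs in $K$ such that the maximum $F$ of $d_A$ over the family satisfies $\mathbb EF\ge c\,\delta m$.

To deduce the theorem, apply the proposition with $2^a\delta$ in place of $\delta$, for a large absolute integer $a$. By (3.1) this is permitted when $c_0$ and $c_1$ are small. We obtain $\mathbb EF\ge4\delta m$, and (F4) with $\lambda=-1$ gives $\mathbb P(F\le\delta m)\le e^{-\delta m}$.

For the rest of this section we assume the hypotheses of the proposition and set
$$k=\lfloor\delta m\rfloor,\qquad\kappa=96k,\qquad\|U\|=\max\Big\{\mathrm{diam}\,U,\ \frac{\omega(U)}{\sqrt\kappa},\ \sup_U\ell\Big\}.$$

### 4.1 A measure that is small on narrow sets

The first step adapts the proof of Frostman's lemma by weighted covers [14].

**Lemma 4.2.** There is a finitely supported probability measure $\mu$ on $K^+$ such that $\mu(U)\le(3\|U\|/\delta)^\kappa$ for every nonempty subset $U$ of its support.

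**Proof.** We claim that $\ell_0=\inf_{K^+}\ell$ is positive. Otherwise there are $x_i\in K^+$ with $\ell(x_i)\to0$, and along a subsequence $\ell(x_1)\le\varepsilon/2$ and $|x_i-x_1|\le\varepsilon/2$. Take $y\in K$ with $0<|y-x_1|\le\varepsilon/2$. Both $y$ and $x_1$ are within $\varepsilon$ of $x_i$, so $\ell(x_i)\ge|y-x_1|/2$. This is a contradiction.

Partition $K^+$ into finitely many parts of diameter at most $\ell_0/\sqrt n$. In each part choose a representative at which $\ell$ is at least half its supremum on that part. For a set $U$ of representatives, the union $\tilde U$ of their parts satisfies $\|\tilde U\|\le3\|U\|$.

Let $\mathcal U_j$ be the family of nonempty sets $U$ of representatives with $3\|U\|\le r_j$. Consider the finite linear program that maximizes the total mass of a measure on the representatives, subject to $\mu(U)\le2^{-\kappa(j+1)}$ for all $j$ and $U\in\mathcal U_j$. If its value is at least $1$, a feasible probability measure exists, and it has the required property.

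Suppose the value is less than $1$. Duality gives weights $w_{U,j}\ge0$, for $U\in\mathcal U_j$, with
$$\sum_{U,j}w_{U,j}\mathbf 1_{\tilde U}\ge1\ \text{ on }K^+,\qquad\sum_{U,j}w_{U,j}2^{-\kappa(j+1)}<1.$$
The sets $T_j=\{\sum_Uw_{U,j}\mathbf 1_{\tilde U}\ge2^{-j-1}\}$ then form an admissible sequence.

Fix $j$. The weights $v_U=2^{j+1}w_{U,j}$ give each point of $T_j$ weight at least $1$, and their total is at most $M=2^{(\kappa+1)(j+1)}$. Since $\mathrm{diam}\,\tilde U\le r_j$, we get $N(T_j,r_j)\le M$. For $\lambda>0$ and $x,y\in T_j$ with $|x-y|\le r_j$, we also have
$$e^{\lambda\langle g,x-y\rangle}\le\sum_{\tilde U-\tilde V\subset B(0,3r_j)}v_Uv_V\exp\Big(\lambda\sup_{u\in\tilde U-\tilde V}\langle g,u\rangle\Big).$$
Jensen's inequality and (F1) give
$$\lambda\,\omega_{r_j}(T_j)\le2\log M+2\lambda r_j\sqrt\kappa+\tfrac92\lambda^2r_j^2.$$
Optimizing in $\lambda$ yields $\omega_{r_j}(T_j)\le2r_j\sqrt\kappa+6r_j\sqrt{\log M}$. Thus $H(T_j,r_j)\le C\kappa(j+1)$ and $\Gamma\le C\kappa$. This contradicts $\delta m\le c\Gamma$ when $c$ is small. ∎

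For each $x$ in the support of $\mu$, fix $y(x)\in K$ with $\ell(x)/2\le|x-y(x)|\le\varepsilon$. The pairs $(x,y(x))$ form the family in Proposition 4.1.

### 4.2 The transport map

There is a function $\psi$ on the support of $\mu$ such that
$$X(z)=\operatorname*{argmax}_{x\in\operatorname{supp}\mu}\big(\langle z,x\rangle-\psi(x)\big)$$
has law $\mu$ when $z\sim\gamma$. This is the transport map of [4]. To construct it, minimize the convex function
$$\psi\mapsto\mathbb E\max_x\big(\langle z,x\rangle-\psi(x)\big)+\sum_x\mu(x)\psi(x).$$
It is coercive modulo constants, and its partial derivatives are $\mu(x)-\mathbb P(X=x)$.

The next lemma is where Gaussian width enters the argument.

**Lemma 4.3.** For $x_0\in\mathbb R^n$ and $s>0$, the set
$$E(x_0,s)=\big\{z:\ |X(z)-x_0|\le s,\ \ \ell(X(z))\le s,\ \ \langle z,X(z)-x_0\rangle\le s\sqrt\kappa\big\}$$
has Gaussian measure at most $2(6s/\delta)^{\kappa/2}$.

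**Proof.** Let the measure be $2p>0$. Let $E_-$ and $E_+$ be the parts of $E(x_0,s)$ on which $\psi\circ X$ is at most, and at least, its median on that set. Both have measure at least $p$. Put $U=X(E_-)$, so that $\mu(U)\ge p$.

If $z\in E_+$ and $x\in U$, then $\psi(x)\le\psi(X(z))$. By the definition of $X$,
$$\langle z,x-x_0\rangle\le\langle z,X(z)-x_0\rangle\le s\sqrt\kappa .$$
So the $s$-Lipschitz function $z\mapsto\max_{x\in U}\langle z,x-x_0\rangle$ is at most $s\sqrt\kappa$ with probability at least $p$. By (F1), its mean $\omega(U)$ is at most $s\sqrt\kappa+s\sqrt{2\log(1/p)}$.

Put $v=p^{1/\kappa}$. Since $2\log(1/v)\le v^{-2}$, we get $\|U\|\le2s/v$. Lemma 4.2 now gives $v\le6s/(\delta v)$. ∎

We also need to fix the size of $\langle z,X(z)\rangle$. Split $\mathbb R^n$ according to whether $|\langle z,X(z)\rangle|/\sqrt k$ lies in $[0,1]$, $(1,2]$, $(2,4]$, and so on. One class $\Omega$, with right endpoint $\Lambda\in\{1,2,4,\dots\}$, has measure $q\ge1/(2\Lambda)$. Put
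$$\tau=\frac1{2\Lambda\sqrt k},\qquad\rho_0=\frac1{2\Lambda^2}.$$
Given $z,z'$, write $x=X(z)$ and $x'=X(z')$. Let $\sigma=\mathrm{sgn}\langle x,x'\rangle$ and $u=x-\sigma x'$, and define the symmetric function
$$D(z,z')=\max\big\{|u|,\ \ell(x),\ \ell(x'),\ \tau|\langle z,u\rangle|,\ \tau|\langle z',u\rangle|\big\}.$$
Under $\mathbb P_\rho$, the vectors $z,z'$ are jointly Gaussian and standard, with cross-covariance $\rho I$.

**Lemma 4.4.** For $|\rho|\le\rho_0$,
$$\mathbb E_\rho\big[\mathbf 1_\Omega(z)\mathbf 1_\Omega(z')(1+\delta/D)^k\big]\le C^kq^2 .$$

**Proof.** By (F5), $\mathbb P_\rho(z,z'\in\Omega)\le q^{2-2\rho_0}\le q^2(2\Lambda)^{1/\Lambda^2}\le2q^2$. By integration of the tail, it suffices to prove
$$\mathbb P_\rho(z,z'\in\Omega,\ D\le t\delta)\le C^kq^2t^{2k},\qquad0<t\le1.\tag{4.1}$$
Put $w=z'-\rho z$ and $w'=z-\rho z'$. Then $w$ is independent of $z$, $w'$ is independent of $z'$, and both have covariance at most $I$.

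Suppose first that $t\ge\Lambda^{-4}$. If $\Lambda=1$, then $t=1$ and (4.1) is trivial. If $\Lambda\ge2$, then on the event in (4.1),
$$|\langle z',x'\rangle|>\frac{\Lambda\sqrt k}2,\qquad|\langle z',u\rangle|\le\frac{\Lambda\sqrt k}8,\qquad|\rho\langle z,x\rangle|\le\frac{\Lambda\sqrt k}8 .$$
Hence $|\langle w,x\rangle|\ge\Lambda\sqrt k/4$. This has probability at most $2e^{-\Lambda^2k/32}\le C^k\Lambda^{-10k}\le4C^kq^2t^{2k}$.

Now let $t<\Lambda^{-4}$. Then $q^2\ge t/4$, so it is enough to show $\mathbb P_\rho(D\le t\delta)\le C^kt^{3k}$. Put $R=\sqrt t\,\delta$. Call a point $x$ of the support *light* if $\mu(B(x,R))\le t^{9k}$, and *heavy* otherwise.

*Case 1: $x$ and $x'$ are light.* We combine the hash of [7] with hypercontractivity, in the manner of [15]. Partition $\mathbb R^n$ into buckets according to the value of
$$v\mapsto\Big(\Big\lfloor\frac{\langle h_i,v\rangle}{2t\delta}+b_i\Big\rfloor\Big)_{i\le18k},$$
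where the $h_i\sim\gamma$ and the uniform $b_i\in[0,1]$ are independent. Two points within distance $t\delta$ share a bucket with probability at least $2^{-18k}$. Two points at distance at least $R$ share one with probability at most $(t\delta/R)^{18k}=t^{9k}$.

For a bucket $Q$, let $\mu_Q^\pm$ be the mass of the light points in $\pm Q$. Then $\mathbb E\sum_Q(\mu_Q^\pm)^2\le2t^{9k}$. For either sign, (F5) and Hölder's inequality give
$$2^{-18k}\,\mathbb P_\rho\big(x,x'\text{ light},\ |x\mp x'|\le t\delta\big)\le\mathbb E\sum_Q(\mu_Q^+\mu_Q^\pm)^{2/3}\le\max_\pm\mathbb E\sum_Q(\mu_Q^\pm)^{4/3}\le(2t^{9k})^{1/3}.$$

*Case 2: one of the points is heavy.* By symmetry assume it is $x$. A maximal set of heavy points with mutual distances exceeding $2R$ has at most $t^{-9k}$ elements, and one of them, $x_0$, is within $2R$ of $x$. It suffices to bound the probability by $C^kt^{12k}$ for each fixed $x_0$ and each fixed sign $\sigma$.

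When $D\le t\delta$, both $x-x_0$ and $x'-\sigma x_0$ have length at most $3R$. After discarding an event of probability at most $4e^{-k/(2\sqrt t)}\le C^kt^{12k}$, we may assume
$$|\langle w,x-x_0\rangle|,\ \ |\langle w',x'-\sigma x_0\rangle|\ \le\ 3t^{1/4}\delta\sqrt k .$$
Put $a=\langle z,x-x_0\rangle$ and $a'=\langle z',x'-\sigma x_0\rangle$. Then
$$\langle z,u\rangle=a-\sigma\rho a'-\sigma\langle w',x'-\sigma x_0\rangle,\qquad\langle z',u\rangle=\rho a-\sigma a'+\langle w,x-x_0\rangle .$$
The left sides have absolute value at most $t\delta/\tau\le2t^{1/4}\delta\sqrt k$. Since $|\rho|\le1/2$, it follows that $|a|\le10t^{1/4}\delta\sqrt k$. Thus $z\in E(x_0,10t^{1/4}\delta)$. By Lemma 4.3 this has probability at most $2(60t^{1/4})^{48k}\le C^kt^{12k}$. ∎

### 4.3 Proof of Proposition 4.1

Let $G$ be the matrix $A$ with three independent Gaussian rows appended, and denote its rows by $g_i$. Independently of $G$, choose a uniform $k$-subset $I$ of $[m]$ and a vector $\theta\in\mathbb R^{m+3}$ as follows.

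- The coordinates in $I$ are independent and uniform on $[-\tau,\tau]$.
- The other coordinates in $[m]$ are zero.
- The last three coordinates form an independent uniform point of the sphere of radius $1/(2\Lambda)$.

Then $|\theta|^2\le\rho_0\le1/2$. With a further independent $h\sim\gamma$, put
$$z=G^T\theta+\sqrt{1-|\theta|^2}\,h,\qquad x=X(z).$$
Given $(I,\theta)$, the vector $z$ is standard Gaussian.

Let $\mathcal E$ be the event that $z\in\Omega$ and that each row $i\in I$ separates $x$ from $y(x)$ and satisfies $|\langle g_i,x\rangle|\le\ell(x)$. Define
$$Z=\mathbb E\big[\mathbf 1_{\mathcal E}\,\ell(x)^{-k}\,\big|\,G\big].$$
If $Z>0$, then $F\ge k$.

**First moment.** Condition on $(I,\theta,z)$ with $z\in\Omega$. Then $G$ has mean $\theta z^T$, and its columns are independent with covariance $\mathrm{Id}-\theta\theta^T$. The eigenvalues of this matrix lie in $[1/2,1]$.

Write $y(x)=x\cos\phi+v\sin\phi$, where $v\perp x$ is a unit vector and $\sin\phi\ge\ell(x)/4$. Put $\xi_i=\langle g_i,x\rangle$ and $\zeta_i=\langle g_i,v\rangle$. The joint density of these variables over $i\in I$ is at least
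$$\prod_{i\in I}\frac1{2\pi}\exp\big(-(\xi_i-\mathbb E\xi_i)^2-(\zeta_i-\mathbb E\zeta_i)^2\big),$$
and $|\mathbb E\xi_i|=|\theta_i\langle z,x\rangle|\le1/2$.

Row $i$ meets both requirements if $|\zeta_i|\ge1$, $\xi_i\zeta_i<0$ and $|\xi_i|<\ell(x)/4$. Integrating over this region gives at least $(c\ell(x))^k$, whatever the means of the $\zeta_i$ are. Hence
$$\mathbb EZ\ge c^kq.\tag{4.2}$$

**Second moment.** Take an independent copy $(I',\theta',h')$ and form $z',x'$ using the same $G$. Write $\ell=\ell(x)$ and $\ell'=\ell(x')$. In the two copies of $\mathcal E$ we keep only the conditions $z,z'\in\Omega$ and
$$|\langle g_i,x\rangle|\le\ell\quad(i\in I),\qquad|\langle g_i,x'\rangle|\le\ell'\quad(i\in I').\tag{4.3}$$

Given $I,\theta,I',\theta'$, the pair $(z,z')$ has law $\mathbb P_\rho$ with $\rho=\langle\theta,\theta'\rangle$. Given also $z,z'$, row $i$ has mean $\theta_i\bar z+\theta_i'\bar z'$, where
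$$\bar z=\frac{z-\rho z'}{1-\rho^2},\qquad\bar z'=\frac{z'-\rho z}{1-\rho^2}.$$
The columns of $G$ are then independent, with inverse covariance
$$\mathrm{Id}+\frac{\theta\theta^T}{1-|\theta|^2}+\frac{\theta'\theta'^T}{1-|\theta'|^2}.$$
This matrix dominates $\mathrm{Id}$ and has determinant at most $4$.

The conditions (4.3) involve only the restriction of $G$ to a plane. The density of that restriction is at most $4$ times the Gaussian density with the same mean and identity covariance. So (4.3) has conditional probability at most $4\prod_{i\in I\cup I'}\pi_i$. Here $\pi_i$ is the probability that $g\sim\mathcal N(\theta_i\bar z+\theta_i'\bar z',\mathrm{Id})$ satisfies the conditions on row $i$.

The resulting bound depends on the last three coordinates of $\theta,\theta'$ only through $\rho$. Given the other coordinates, $\rho$ is uniform on a subinterval of $[-\rho_0,\rho_0]$ of length $\rho_0$, by Archimedes' theorem on the sphere in $\mathbb R^3$. At the cost of a factor $2$, we may therefore take $\rho$ to be uniform on $[-\rho_0,\rho_0]$ and independent of the other coordinates. This is the purpose of the appended rows. We obtain
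$$\mathbb EZ^2\le8\sup_{|\rho|\le\rho_0}\mathbb E_\rho\Big[\mathbf 1_\Omega(z)\mathbf 1_\Omega(z')\,(\ell\ell')^{-k}\ \mathbb E_{I,I'}\prod_{i\in I\cup I'}\bar\pi_i\Big],\tag{4.4}$$
where $\bar\pi_i$ is the average of $\pi_i$ over $\theta_i,\theta_i'$ with $\rho,z,z'$ fixed.

Clearly $\bar\pi_i\le\ell$ for $i\in I$ and $\bar\pi_i\le\ell'$ for $i\in I'$. We claim that
$$\bar\pi_i\le3\ell\ell'/D\qquad\text{for }i\in I\cap I'.$$
This is immediate if $D=\max(\ell,\ell')$. Otherwise, write
$$\langle g,u\rangle=|u|\zeta+\theta_i\langle\bar z,u\rangle+\theta_i'\langle\bar z',u\rangle,$$
where $\zeta$ is standard normal and the three terms are independent. Since $z=\bar z+\rho\bar z'$ and $z'=\bar z'+\rho\bar z$, one of the terms has density at most $1/D$. Given $\zeta,\theta_i,\theta_i'$, the variable $\langle g,x+\sigma x'\rangle$ is Gaussian with variance at least $2$, because $x+\sigma x'\perp u$. So $(\langle g,x\rangle,\langle g,x'\rangle)$ has density at most $1/(\sqrt\pi D)$. Integrating over a rectangle of area $4\ell\ell'$ proves the claim.

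Since $\mathbb P(|I\cap I'|=j)\le\binom kj(k/m)^j$ and $k/m\le\delta$,
$$(\ell\ell')^{-k}\,\mathbb E_{I,I'}\prod_i\bar\pi_i\le\mathbb E_{I,I'}(3/D)^{|I\cap I'|}\le(1+3\delta/D)^k .$$
Lemma 4.4 and (4.4) give $\mathbb EZ^2\le C^kq^2$.

**Conclusion.** By (4.2), $\mathbb P(F\ge k)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c^k$. By (F4), the same probability is at most $(e\,\mathbb EF/k)^k$. Hence $\mathbb EF\ge ck/e$, and $k\ge\delta m/2$. ∎

## 5 Far points with equal codes

An exact collision requires all $m$ rows to agree. We therefore follow the set of candidates that survive the first $i$ rows.

**Lemma 5.1.** Let $S_0\supset S_1\supset\cdots$ be random finite sets, with $S_0$ fixed and nonempty. Let $V$ be a monotone set function that is nonnegative on nonempty sets, with $V(\emptyset)=-1$. Suppose that, for some $a,\beta>0$,
$$\mathbb E\big[e^{a(V(S_i)-V(S_{i+1}))}\,\big|\,S_0,\dots,S_i\big]\le1+\beta .$$
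Put $v=a(1+V(S_0))$. If $\beta m\le v/200$, then $\mathbb P(S_m=\emptyset)\le0.01e^{-v/2}$.

**Proof.** The nonnegative variable $e^{a(V(S_0)-V(S_m))}-1$ has mean at most $e^{v/200}-1\le0.01(e^{v/2}-1)$. It equals $e^v-1$ when $S_m$ is empty. Apply Markov's inequality. ∎

### 5.1 Collisions forced by width

**Proposition 5.2.** Let $y\in\mathcal S^{n-1}$ and let $T\subset\mathcal S^{n-1}\cap B(y,s)$ be nonempty. Put $J=1+\omega^2(T)/s^2$. If $sm\le cJ$, then with probability at least $1-0.01e^{-cJ}$ some point of $T$ has the same code as $y$.

**Proof.** Passing to a subset with at least half the width, we may assume that $T$ is finite. Write $x=\alpha y+su$ with $u\perp y$ and $|u|\le1$. Let $S_0$ be the set of these $u$. Then $\omega(T)\le s\,\omega(S_0)+s$.

For a row of $A$, let $\xi$ be its component along $y$, and let $g$ be $\mathrm{sgn}(\xi)$ times its projection on $y^\perp$. Then $g$ is standard Gaussian on $y^\perp$ and independent of $\xi$. The row gives $x$ and $y$ the same sign whenever $\langle g,u\rangle>b$, where
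$$b=-\frac{|\xi|}{2s}\quad\text{if }s\le1,\qquad b=|\xi|\quad\text{if }s>1.$$
Let each row replace the current set $S$ by $S'=\{u\in S:\langle g,u\rangle>b\}$. We verify the hypothesis of Lemma 5.1 with $V=\omega^2$ and $\beta=Cs$.

Let $S$ be nonempty and $w=\omega(S)$. For an independent standard Gaussian $h$, let $M_S(h)=\max_{u\in S}\langle h,u\rangle$, attained at $u_0$. Define
$$\Delta=w\big(M_S(h)-M_{S'}(h)\big)\ \text{ if }S'\ne\emptyset,\qquad\Delta=w^2+1\ \text{ otherwise}.$$
Then $V(S)-V(S')\le2\,\mathbb E_h\Delta$. We claim that
$$\mathbb P(\Delta>\lambda\mid b)\le3e^{-\lambda/128}\qquad\text{for }\lambda\ge64b_+^2.\tag{5.1}$$
This is trivial for $\lambda\le4$.

Suppose $4<\lambda\le2w^2+2$. Put $t=\sqrt\lambda/8$, so that $b\le t\le w/4$, and choose $\phi\in(0,\pi/6]$ with $\sin\phi=2t/w$. The vectors
$$h'=h\cos\phi+g\sin\phi,\qquad g'=g\cos\phi-h\sin\phi$$
are independent standard Gaussians. Let $u_1$ attain $M_S(h')$. Then
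$$\langle g,u_1\rangle-2t=(M_S(h')-w)\sin\phi+\langle g',u_1\rangle\cos\phi .$$
By (F1), this variable is sub-Gaussian with variance parameter $1$. Except with probability $3e^{-t^2/2}$, we therefore have $t<\langle g,u_1\rangle<3t$ and $\langle g,u_0\rangle>-t$. In that case $u_1\in S'$, and the optimality of $u_1$ gives
$$\langle h,u_0-u_1\rangle\le\tan\phi\,\langle g,u_1-u_0\rangle\le10t^2/w.$$
So $\Delta\le10t^2\le\lambda$.

Suppose $\lambda>2w^2+2$. Then $\Delta>\lambda$ forces $S'\neq\emptyset$. Fix $u\in S'$ independently of $h$. The function $M_S(h)-\langle h,u\rangle$ is $2$-Lipschitz with mean $w$, and it must exceed its mean by $\lambda/(2w)$. This has probability at most $e^{-\lambda/16}$, which completes the proof of (5.1).

If $s\le1$, we also have $\mathbb P(\Delta>0\mid b)\le\mathbb P(u_0\notin S'\mid b)\le e^{-b^2/2}$. Take the geometric mean with (5.1) and use $\mathbb Ee^{-b^2/4}\le3s$. This gives
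$$\mathbb P(\Delta>\lambda)\le Cs\,e^{-c\lambda}\qquad\text{for all }\lambda\ge0.$$
For $s>1$ the same bound follows from (5.1) and the Gaussian tail of $b$. For a small absolute $a$, Jensen's inequality now yields
$$\mathbb Ee^{a(V(S)-V(S'))}\le\mathbb Ee^{2a\Delta}\le1+Cs.\qquad\blacksquare$$

### 5.2 Collisions forced by entropy

**Proposition 5.3.** There is an absolute constant $L\ge1$ with the following property. Let $x_j,y_j$, $j\le N$, be unit vectors with $|x_j-y_j|\le s$ and $|x_i-x_j|>Ls$ for $i\ne j$. If $sm\le c\log(eN)$, then with probability at least $1-0.01(eN)^{-c}$ some $x_j$ has the same code as $y_j$.

**Proof.** We first show that, for some absolute $a\in(0,1]$, a single Gaussian row $g$ satisfies
$$\mathbb P(g\text{ separates each of }k\text{ given pairs})\le Cs\,k^{-a}.\tag{5.2}$$
We may assume that $k\ge3$ and that the pairs are numbered $1,\dots,k$. Put $b=3s\sqrt{\log k}$.

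Project $g$ onto the span of $x_1,y_1,x_j-y_j$. Separation of the first pair depends only on the direction of this projection, which is independent of its length. So the probability that the first pair is separated and $\max_j|\langle g,x_j-y_j\rangle|>b$ is at most
$$k\cdot\frac s2\cdot\mathbb P(\chi_3^2>9\log k)\le\frac{2s}k.$$
A separated pair satisfies $|\langle g,x_j\rangle|\le|\langle g,x_j-y_j\rangle|$. It remains to bound $\mathbb P(\max_j|\langle g,x_j\rangle|\le b)$.

Write $x_j=\alpha_jx_1+u_j$ with $u_j\perp x_1$, and let $Q=\mathrm{conv}\{\pm u_j\}$. By independence, the remaining probability is at most $b\,\gamma(2bQ^\circ)$.

Let $M=\mathcal N(Q,\frac{Ls}3B)$. The numbers $\alpha_j$ lie in two intervals of length $\max_j|u_j|$, and $Q$ contains a segment of that length. Hence the $x_j$ are covered by $2M^2$ sets of diameter at most $Ls$. This gives $k\le2M^2$, so $M\ge2$ and $k\le M^3$.

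We now work in the span of $Q$ and use the link between small balls and entropy from [13]. Put $\varphi=(\log k)/(8C_0)$, and suppose $\gamma(2bQ^\circ)\ge e^{-\varphi}$. By symmetry, every translate of $2bQ^\circ$ by a vector of length at most $\sqrt{2\varphi}$ has measure at least $e^{-2\varphi}$. A maximal disjoint family of such translates shows that
$$\mathcal N(\sqrt{2\varphi}\,B,\ 4bQ^\circ)\le e^{2\varphi}.$$
The ratio $4b/\sqrt{2\varphi}$ is an absolute multiple of $s$. If $L$ is large, (F6) gives $M\le e^{2C_0\varphi}=k^{1/4}$, a contradiction. Thus $\gamma(2bQ^\circ)\le k^{-1/(8C_0)}$, and (5.2) follows.

Let $S$ be the set of pairs not yet separated, and $S'$ the set left after one more row. Take $V=\log|\cdot|$ on nonempty sets, and put $Y=e^{V(S)-V(S')}$. If $Y\le2$, then $Y\le1+2(1-|S'|/|S|)$, and the right side has mean at most $1+s$.

If $Y>v\ge2$, then $k=\lceil v/4\rceil$ satisfies $k\le|S|$ and $|S'|\le|S|/(2k)$. A uniform $k$-subset of $S$ then misses $S'$ with probability at least $1/2$. By (5.2), $\mathbb P(Y>v)\le Cs\,v^{-a}$. Altogether $\mathbb EY^{a/2}\le1+Cs$, and Lemma 5.1 applies. ∎

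### 5.3 Proof of Theorem 2.2: second statement

Choose $r\ge2\delta$ such that $T=K^r$ satisfies $rm\le2c_1H(T,r)$. Put $R=2Lr$, $N=N(T,R)$ and $W=W(T,R)$. By Lemma 3.1,
$$H(T,r)\le C\big[\log(eN)+W^2/R^2\big].$$

Suppose $W\le8R\sqrt{\log(eN)}$, so that $H(T,r)\le C\log(eN)$. Take $N$ points of $T$ with mutual distances exceeding $R$. Give each a partner in $K$ at distance between $r$ and $2r$, and apply Proposition 5.3 with $s=2r$.

Otherwise $H(T,r)\le CW^2/R^2$. Choose $z\in T$ with $\omega(T\cap B(z,R))\ge W/2$, and $z'\in K$ with $r\le|z-z'|\le2r$. Every point is at distance at least $r/2\ge\delta$ from one of $z,z'$. By (F1), for one choice of $y\in\{z,z'\}$ the set
$$\{x\in T\cap B(z,R):\ |x-y|\ge\delta\}$$
has width at least $W/2-2R\ge W/4$. Apply Proposition 5.2 to this set with $s=R+2r$.

In both cases the hypothesis on $m$ holds if $c_1$ is small. The failure probability is at most $0.01e^{-cH(T,r)}\le0.01e^{-c_2\delta m}$. ∎

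## A Supplementary results

**Proof of Corollary 2.5.** By connectedness, each $x\in K$ has points of $K$ at every distance up to $2\delta$. Thus $K^{2\delta}=K$. Lemma 3.1(b) and monotonicity of $H$ in the set give
$$c\,\frac{H(K,\delta)}\delta\le\frac{H(K,2\delta)}{2\delta}\le\Phi(K,2\delta)\le\Phi(K,\delta)\le C\,\frac{H(K,\delta)}\delta .$$
For $\varepsilon=c_0\delta$ we have $\ell=\varepsilon$ on $K$. Taking $T_0=K$ gives $\Gamma\le2H(K,\delta)$. Conversely, an admissible sequence uses only the levels $j\le\log_2(1/c_0)$, so Lemma 3.1(b,c) gives $H(K,\delta)\le C\Gamma$. ∎

**Subspaces.** For $r\le1/2$ we have $H(K,r)\asymp d\log(1/r)$, which gives the threshold for (Q1). Placing all of $K$ at level $J=\lfloor\log_2(\delta/\varepsilon)\rfloor$ gives the upper bound on $\Gamma$.

A cap of radius $r\le1/2$ has normalized measure at most $r^{d-1}$. So every admissible sequence has a level $j\le J$ with $N(T_j,r_j)\,r_j^{d-1}\ge2^{-j-1}$. For $\delta\le1/2$ this gives the matching bound
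$$\frac{H(T_j,r_j)}{j+1}\ge(d-2)\frac{\log(1/r_j)}{j+1}\ge(d-2)\frac{\log(1/r_J)}{J+1}.$$

**Pairs.** The only nonzero distances are $t$ and $\sqrt2$. Moreover $H(K,r)\le C\log N$ for all $r$, and $H(K,r)\ge\log N$ for $r\le1$. This gives the stated values of $\Phi$.

If $t\le\varepsilon$, the available levels are $j\le J=\lfloor\log_2(\delta/t)\rfloor$. Using level $J$ alone gives $\Gamma\le1+C\log N/(J+1)$. Conversely, some admissible sequence has $H(T_j,r_j)\le(j+1)\Gamma$ for all $j$. Then $N\le\sum_{j\le J}e^{(j+1)\Gamma}$, which gives the matching lower bound.
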